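# Cones Are Asymptotically Optimal Rotational Priors for SVMs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rotational prior confines the normal of a separating hyperplane to a subset of the unit sphere. Epshteyn and DeJong proved that narrowing a cone of normals lowers the fat-shattering dimension. We show that the wider cone in this comparison can be replaced by an arbitrary measurable set, at a small cost in the margin. For inputs of norm at most $R$ in $\mathbb R^n$, every prior with at least the volume of a given cone shatters as many points at margin $\gamma$ as the cone does at margin $\gamma+9R/\sqrt n$. The order of this shift is optimal. For a fixed angle and margin, the cone is therefore an exact minimizer in all sufficiently high dimensions, and we compute the minimum. We also extend the comparison to arbitrarily narrow cones, and show that sign constraints miss the optimum by a factor of two.

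## 1 Introduction

When labeled examples are scarce, a support vector machine (SVM) [1] can benefit from what is already known about its task. An expert may know the signs of some weights, or a related task may suggest a direction for the weight vector. Each such statement rules out part of the hypothesis space. Two statements that rule out equally large parts need not be equally useful, so it is natural to ask which form of knowledge helps most.

Several studies analyze particular forms. Epshteyn and DeJong [2] constrain the normal to a circular cone. Their Theorem 2 states that the fat-shattering dimension decreases as the cone narrows, and its proof finds a margin at which only the wider cone shatters two points. The same authors [3] later bound this dimension from above for constraints derived from generative models. Tulabandhula and Rudin [4] bound covering numbers and Rademacher complexities under linear, quadratic and conic constraints. Hush and Scovel [5,6] determine the exact shattering margins in the absence of constraints. For general classes, Mendelson and Vershynin [7] obtain shattered sets from metric entropy, losing constant factors in both margin and cardinality.

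These results do not identify the best prior of a given volume. In this work, we prove that it is the cone, for margins large compared with $R/\sqrt n$. Specifically, our main result (Theorem 2) states that

$$\mathrm{fat}_{W}(\gamma)\ \ge\ \mathrm{fat}_{\rm cone}\big(\gamma+9R/\sqrt n\big)$$

for every measurable set $W$ of normals whose volume is at least that of the cone. No convexity, symmetry or connectedness is assumed, and no constant factor is lost. We then treat narrow cones, and give examples showing that cones stop being optimal at margins of order $R/\sqrt n$.

## 2 Preliminaries

Let $S$ be the unit sphere in $\mathbb R^n$, $n\ge2$, and let $\sigma$ be its uniform probability measure, which we call volume.

**Definition 1.** A class $F$ of real functions *$\gamma$-shatters* $x_1,\dots,x_m$ with *witnesses* $r_1,\dots,r_m$ if every $b\in\{-1,1\}^m$ admits an $f\in F$ with $b_i(f(x_i)-r_i)\ge\gamma$ for all $i$. The largest such $m$ is $\mathrm{fat}_F(\gamma)$.

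**Definition 2.** A *prior* is a Borel set $W\subseteq S$. It defines the class

$$F_W=\{x\mapsto\omega^Tx+\theta:\ \omega\in W,\ \theta\in\mathbb R\}$$

on the ball $\|x\|\le R$, whose fat-shattering dimension we write as $\mathrm{fat}_W$. For $v\in S$ and $0\le\rho<1$, the *cone* with axis $v$ and *radius* $s=\sqrt{1-\rho^2}$ is $V_\rho=\{\omega\in S:\omega^Tv>\rho\}$. We abbreviate $\mathrm{fat}_{V_\rho}$ to $\mathrm{fat}_\rho$.

Put $\Psi(r)=\sigma\{\omega:\omega_1>r\}$. This function is continuous, decreases strictly on $[0,1]$, and vanishes for $r\ge1$. Define also

$$\kappa_m^2=\frac{4\lfloor m/2\rfloor\lceil m/2\rceil(m-1)}{m^2},\qquad N(z)=\max\{m\ge1:\kappa_m<z\}\quad(z>0).$$

Since $m-2<\kappa_m^2\le m-1$, the sequence $\kappa_m$ increases and $z^2\le N(z)<z^2+2$. A labeling $b$ of $m\ge2$ points with mean $\bar b$ satisfies

$$\sum_i(b_i-\bar b)^2=m(1-\bar b^2)\le\frac{m}{m-1}\kappa_m^2.\tag{1}$$

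We use two published theorems.

**Rearrangement inequality** (Baernstein and Taylor [8]). Let $A,B\subseteq S$ be measurable, and let $A^*,B^*$ be spherical caps with a common center and the same respective volumes. For every bounded nondecreasing $K$,

$$\int_A\int_BK(\omega^Ty)\,d\sigma(y)\,d\sigma(\omega)\le\int_{A^*}\int_{B^*}K(\omega^Ty)\,d\sigma(y)\,d\sigma(\omega).\tag{2}$$

**Entropy bound** (Mendelson and Vershynin [7, Theorem 1]). There are absolute constants $C_0,c_0>0$ with the following property. For $0<t<1$, every class $G$ of $[-1,1]$-valued functions on a probability space is covered by at most $(2/t)^{C_0\,\mathrm{fat}_G(c_0t)}$ balls of radius $t$ in $L_2$.

The entropy bound is needed only in Section 4. In all proofs we rescale so that $R=1$.

## 3 Problem Formulation and Optimality of Cones

Following [2], we measure the strength of a prior by the volume it leaves. The best that a prior as strong as $V_\rho$ can achieve is

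$$\mathrm{fat}^*_\rho(\gamma)=\min\{\mathrm{fat}_W(\gamma):\ \sigma(W)\ge\Psi(\rho)\}.$$

We first compute what the cone itself achieves. This is a direct adaptation of the unconstrained result of [5,6], in which the regular simplex is extremal.

**Theorem 1.** *For all $\gamma>0$,*

$$\min\{n,N(sR/\gamma)\}\le\mathrm{fat}_\rho(\gamma)\le N(sR/\gamma).$$

*Proof.* Suppose that $x_1,\dots,x_m$ are $\gamma$-shattered, $m\ge2$. Put $p=\lfloor m/2\rfloor$ and $q=m-p$. Let $\lambda_i=1/p$ on a uniformly random set of $p$ indices, and $\lambda_i=-1/q$ elsewhere. The matrix $\mathbb E\lambda\lambda^T$ is permutation invariant, annihilates $\mathbf 1$, and has trace $m/(pq)$. It is therefore $m/(pq(m-1))$ times the projection onto $\mathbf 1^\perp$. Hence $\mathbb E\|\sum\lambda_ix_i\|^2\le4/\kappa_m^2$.

Fix $\lambda$ with $\|\sum\lambda_ix_i\|\le2/\kappa_m$. Let $\omega,\omega'$ be normals realizing the labeling $\mathrm{sign}(\lambda)$ and its opposite. When we subtract the two sets of inequalities and sum with weights $|\lambda_i|$, the witnesses and offsets cancel, leaving $4\gamma\le(\omega-\omega')^T\sum\lambda_ix_i$. Thus

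$$2\gamma\kappa_m\le\|\omega-\omega'\|.\tag{3}$$

Two elements of $V_\rho$ make an angle smaller than $2\arccos\rho$, so their distance is less than $2s$. This gives $m\le N(s/\gamma)$.

Conversely, let $2\le m\le n$ and $s'=\gamma\kappa_m<s$. Identify $\mathbf 1^\perp\subset\mathbb R^m$ with a subspace of $v^\perp$, and take the unit vectors $x_i=\sqrt{m/(m-1)}\,(e_i-\mathbf 1/m)$. Constant labelings are realized by large offsets. For any other $b$, let $u$ be the unit vector along $b-\bar b\mathbf 1$. By (1), $u^Tx_i=\mu(b_i-\bar b)$ with $\mu\ge1/\kappa_m$. The normal $s'u+\sqrt{1-s'^2}\,v$ lies in $V_\rho$. With offset $s'\mu\bar b$ it takes the values $s'\mu b_i$, and $s'\mu\ge\gamma$. □

This contains Theorem 2 of [2]. If $\rho_1<\rho_2$ have radii $s_1>s_2$, then $\mathrm{fat}_{\rho_2}(\gamma)<\mathrm{fat}_{\rho_1}(\gamma)$ throughout each interval $s_2R/\kappa_m\le\gamma<s_1R/\kappa_m$, $2\le m\le n$.

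An arbitrary prior need not contain any of the normals just constructed. We therefore choose the points at random, impose their margin constraints one at a time, and track the cone whose volume equals that of the surviving normals. A constraint with margin $t$ turns out to raise $\rho^2$ by at most about $t^2$.

Adding random half-spaces one at a time is a method familiar from Talagrand's work on the perceptron [9]. Lemma 2 below is a quantitative form of a theorem of Barnes, Özgür and Wu [10], and its use of (2) follows theirs. We need its error of order $1/\sqrt n$ and its Gaussian tail to handle all $2^m$ labelings at once.

In the next three lemmas, $n\ge5$ and $k=n-4$.

**Lemma 1.** *For $r,t\ge0$ and $t'=t+2/\sqrt k$,*

$$\sigma\{\omega_1>r,\ \omega_2\ge t\}\ge3\,\Psi\big(\sqrt{r^2+t'^2}\big).$$

*Proof.* The pair $(\omega_1,\omega_2)$ has density $f(\omega_1^2+\omega_2^2)$, where $f(y)$ is proportional to $(1-y)_+^{k/2}$. Since $1-y-z\le(1-y)(1-z)$,

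$$f(y+z)\le f(y)e^{-kz/2}\qquad(y,z\ge0).\tag{4}$$

Let $J=\int_r^\infty f(\alpha^2+t'^2)\,d\alpha$. Substitute $\omega_1=\sqrt{\alpha^2+t'^2}$, whose derivative is at most 1, and apply (4):

$$\Psi\big(\sqrt{r^2+t'^2}\big)\le\int_r^\infty\!\!\int_{\mathbb R}f(\alpha^2+t'^2+w^2)\,dw\,d\alpha\le J\sqrt{2\pi/k}.$$

For $w=t+z/\sqrt k$ with $0\le z\le2$, we have $k(t'^2-w^2)\ge4-z^2$. By (4) and Jensen's inequality,

$$\sigma\{\omega_1>r,\ t\le\omega_2\le t'\}\ge\frac J{\sqrt k}\int_0^2e^{(4-z^2)/2}\,dz\ge\frac{2e^{4/3}J}{\sqrt k}.$$

Finally, $2e^{4/3}>7.58>3\sqrt{2\pi}$. □

**Lemma 2.** *Let $\sigma(A)=\Psi(r)$ with $0\le r\le1$, and let $t,u\ge0$. Put*

$$p=\Psi\Big(\sqrt{r^2+\big(t+(2+u)/\sqrt k\big)^2}\Big).$$

*For $y$ uniform on $S$, the probability that $\sigma\{\omega\in A:\omega^Ty\ge t\}<p$ is at most $\frac32e^{-u^2/2}$.*

*Proof.* We may assume $p>0$, so that $r<1$. Let $h(y)=\sigma\{\omega\in A:\omega^Ty\ge t\}$, and define $h^*$ in the same way with $V_r$ in place of $A$.

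The angle $\vartheta\in[0,\pi/2]$ between $y$ and $v^\perp$ has density proportional to $\cos^{n-2}\vartheta$. From $\cos(\alpha+z)\le\cos\alpha\cos z$ we get $\Pr(\vartheta>\alpha)\le\cos^{n-2}\alpha\le e^{-k\alpha^2/2}$ for $0\le\alpha\le\pi/2$. So, outside a set of volume at most $e^{-u^2/2}$, the vector $y$ is within distance $u/\sqrt k$ of a unit vector $y'\perp v$. For such $y$, the inequality $\omega^Ty'\ge t+u/\sqrt k$ implies $\omega^Ty\ge t$, and Lemma 1 gives $h^*(y)\ge3p$.

Let $B=\{y:h(y)<p\}$. Apply (2) to $A$ and $S\setminus B$, with $K$ the indicator of $[t,\infty)$. Both $h$ and $h^*$ have integral $\Psi(r)\Psi(t)$ over $S$. Passing to complements thus gives a set $B'$ with $\sigma(B')=\sigma(B)$ and $\int_Bh\ge\int_{B'}h^*$. Therefore

$$p\,\sigma(B)\ge\int_Bh\,d\sigma\ge\int_{B'}h^*\,d\sigma\ge3p\big(\sigma(B)-e^{-u^2/2}\big),$$

which rearranges to the claim. □

**Lemma 3.** *Let $\sigma(W)\ge\Psi(\rho)$, and let $t\in[0,\infty)^m$ satisfy $\|t\|+5\sqrt{m/k}<s$. Let $y_1,\dots,y_m$ be independent and uniform on $S$. With probability at least $1-5^{-m}$, some $\omega\in W$ has $\omega^Ty_i\ge t_i$ for all $i$.*

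*Proof.* Choose $A_0\subseteq W$ of volume $\Psi(\rho)$, and let $A_i=\{\omega\in A_{i-1}:\omega^Ty_i\ge t_i\}$. Define $\rho=r_0\le r_1\le\dots\le r_m\le1$ by $\sigma(A_i)=\Psi(r_i)$. Put

$$d_i=\sqrt{r_i^2-r_{i-1}^2},\qquad U_i=\max\{0,\ \sqrt k(d_i-t_i)-2\}.$$

Conditionally on $y_1,\dots,y_{i-1}$, Lemma 2 gives $\Pr(U_i>u)\le\frac32e^{-u^2/2}$ for all $u\ge0$. Hence

$$\mathbb E\big[e^{U_i^2/3}\mid y_1,\dots,y_{i-1}\big]\le1+\int_0^\infty\tfrac13e^{z/3}\cdot\tfrac32e^{-z/2}\,dz=4.$$

By Markov's inequality, $\Pr(\sum U_i^2>9m)\le(4/e^3)^m\le5^{-m}$. Outside this event,

$$\|d\|\le\|t\|+\frac{2\sqrt m+3\sqrt m}{\sqrt k}<s.$$

Then $r_m^2=\rho^2+\|d\|^2<1$, so $A_m$ has positive volume. □

We can now compare the cone with every other prior.

**Theorem 2.** *Let $n\ge2$, $0\le\rho<1$ and $\gamma>0$. Every prior $W$ with $\sigma(W)\ge\sigma(V_\rho)$ satisfies*

$$\mathrm{fat}_W(\gamma)\ \ge\ N\!\left(\frac{sR}{\gamma+9R/\sqrt n}\right)\ \ge\ \mathrm{fat}_\rho\!\left(\gamma+\frac{9R}{\sqrt n}\right).$$

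*In the first inequality, all witnesses can be taken to be zero. For any given $a\in S$, the shattered points can also be chosen with $|a^Tx_i|\le4R/\sqrt n$.*

*Proof.* The second inequality is Theorem 1. Let $m$ be the middle term. If $m=1$, take the point $0$. Otherwise $\kappa_m\ge1$ and $\kappa_m(\gamma+9/\sqrt n)<s$, so $\gamma<1$ and $n\ge82$. Set

$$\beta=\frac{m-1}m,\qquad\eta=1+\frac3{2\sqrt n},\qquad\tau=\gamma\eta\sqrt\beta.$$

For a labeling $b$, let $t_i=\tau(1-b_i\bar b)=\tau|b_i-\bar b|$. By (1), $\|t\|\le\gamma\eta\kappa_m$. Since $m\le2\kappa_m^2$ and $5\sqrt{2n/k}<7.5$,

$$\|t\|+5\sqrt{m/k}\le\kappa_m\Big(\gamma+\frac{1.5}{\sqrt n}+\frac{7.5}{\sqrt n}\Big)<s.$$

Draw $y_1,\dots,y_m$ independently from $\sigma$, and apply Lemma 3 to $b_1y_1,\dots,b_my_m$ for each $b$. Except with probability $(2/5)^m$,

$$\text{every } b \text{ admits }\omega\in W\text{ with }\ b_i(\omega^Ty_i+\tau\bar b)\ge\tau\ \text{ for all }i.\tag{5}$$

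Now condition on the event that $|a^Ty_i|\le2/\sqrt n$ for all $i$. By Chebyshev's inequality, each of these $m$ independent conditions has probability at least $3/4$. The conditional probability that (5) fails is thus at most $(8/15)^m<0.3$.

After conditioning, the $y_i$ are still independent and symmetric, and their densities are at most $4/3$. The products $y_j^Ty_l$, $j<l$, are therefore orthogonal in $L_2$, with second moments at most $4/(3n)$. Let $\bar y$ be the mean of the $y_j$. For fixed $i$, write $y_i-\bar y=\sum_jc_jy_j$. Then

$$\sum_jc_j^2=\beta,\qquad\sum_{j\ne i}c_j^2=\beta/m,\qquad\sum_j|c_j|=2\beta.$$

Every pair $j<l$ contains an index other than $i$, so

$$\mathbb E\big(\|y_i-\bar y\|^2-\beta\big)^2\le\frac{16}{3n}\sum_{j<l}c_j^2c_l^2\le\frac{16\beta^2}{3nm}.$$

By Chebyshev's inequality and a union bound, except with probability $16/27<0.6$,

$$\|y_i-\bar y\|^2\le\beta(1+3/\sqrt n)\le\beta\eta^2\quad\text{for all }i.\tag{6}$$

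Hence some outcome satisfies both (5) and (6). For this outcome put $x_i=(y_i-\bar y)/(\eta\sqrt\beta)$. Then $\|x_i\|\le1$ and $|a^Tx_i|\le4/\sqrt n$. Given $b$, take $\omega$ from (5) and $\theta=(\gamma/\tau)\,\omega^T\bar y+\gamma\bar b$. We obtain

$$b_i(\omega^Tx_i+\theta)=\frac\gamma\tau\,b_i(\omega^Ty_i+\tau\bar b)\ge\gamma.\qquad□$$

**Corollary 1.** *Fix $\rho$ and $R$, and let $n\to\infty$.*

*(a) For each fixed $\gamma$ and all sufficiently large $n$, $\ \mathrm{fat}^*_\rho(\gamma)=\mathrm{fat}_\rho(\gamma)=N(sR/\gamma)$.*

*(b) If $\gamma\to0$ and $\gamma\sqrt n\to\infty$, then $\mathrm{fat}^*_\rho(\gamma)$ and $\mathrm{fat}_\rho(\gamma)$ are both $(1+o(1))(1-\rho^2)R^2/\gamma^2$.*

*Proof.* Theorems 1 and 2 give

$$N\big(s/(\gamma+9/\sqrt n)\big)\le\mathrm{fat}^*_\rho(\gamma)\le\mathrm{fat}_\rho(\gamma)\le N(s/\gamma).$$

Part (a) follows because $N$ is integer-valued and left-continuous. Part (b) follows from $z^2\le N(z)<z^2+2$. □

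Since its witnesses are zero, Theorem 2 also bounds the generalization error of every learning algorithm from below. Put the uniform distribution on the $m$ shattered points and label them at random. Every labeling is realized by $F_W$ with margin $\gamma$. Yet a learner given at most $m/2$ examples has not seen half of the labels, so its expected error is at least $1/4$.

## 4 Narrow Cones

Theorem 2 is informative only when $s\sqrt n>9$. For stronger priors, we replace the additive shift by a relative one. The idea is that a prior either is spread out enough to shatter many points already, or has a substantial part inside a small cone, which we can magnify.

Let $V$ be a cone with axis $a$ and radius $D$, and let $P$ be the projection onto $a^\perp$. The map

$$\omega\mapsto\tilde\omega=P\omega/D+\sqrt{1-\|P\omega\|^2/D^2}\;a$$

sends $V$ onto a hemisphere. In the coordinate $z=P\omega$, surface area is $(1-\|z\|^2)^{-1/2}dz$, and this density increases with $\|z\|$. For $A\subseteq V$ with image $\tilde A$, we therefore have

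$$\sigma(\tilde A)\ge D^{1-n}\sigma(A),\qquad\frac{D^{n-1}}{2n}\le\sigma(V)\le\frac{D^{n-1}}2.\tag{7}$$

The upper bound on $\sigma(V)$ is the case $A=V$. For the lower bound, the density is at least 1, and the area of $S$ is $n\,\mathrm{vol}(B^n)\le2n\,\mathrm{vol}(B^{n-1})$, where $B^n$ is the unit ball.

**Lemma 4.** *There are absolute constants $c_1,C_1>0$ with the following property. Suppose that $j\ge C_1m$ and that $W$ contains at least $2^j$ points, pairwise at distance at least $D/2$ and all within $2D$ of a vector $a$. Then $F_W$ shatters $m$ points at margin $c_1RD\sqrt{j/(mn)}$.*

*Proof.* For each of these points $\omega$, define $g_\omega(y)=\sqrt n\,(\omega-a)^Ty/D$ on $(S,\sigma)$. These functions are at least $1/2$ apart in $L_2$. Since $\mathbb Ey_1^4\le3/n^2$ for a coordinate $y_1$ of $y$, we have $\mathbb Eg_\omega^4\le48$. Truncation to $[-14,14]$ changes $g_\omega$ pointwise by at most $g_\omega^2/56$, and so by less than $1/8$ in $L_2$. The truncated functions are thus more than $1/4$ apart.

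Divide them by 14 and apply the entropy bound with $t=1/112$. It follows that the truncated functions $c$-shatter some $M\ge cj$ points $y_l\in S$, where $c>0$ is absolute. The witnesses must lie in $(-14,14)$, so the untruncated functions $c$-shatter the same points. Hence the linear functions $y\mapsto\omega^Ty$, $\omega\in W$, shatter them at margin $cD/\sqrt n$, with some witnesses $r_l$.

Take $C_1=1/c$ and form $m$ disjoint groups of $q=\lfloor M/m\rfloor\ge cj/(2m)$ points. Averaging over signs shows that each group admits $\epsilon_l\in\{-1,1\}$ with $\|\sum\epsilon_ly_l\|\le\sqrt q$. From group $i$, form the point $x_i=\sum\epsilon_ly_l/\sqrt q$ and the witness $\sum\epsilon_lr_l/\sqrt q$. Giving each $y_l$ in group $i$ the label $b_i\epsilon_l$ realizes $b$ on the $x_i$ with margin $cD\sqrt{q/n}$. □

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $\sigma(W)\ge\sigma(V_\rho)$ and $m=\mathrm{fat}_\rho(\gamma)$, and suppose that*

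$$\varepsilon=C\left(\frac{m\ln(e/s)}n\right)^{1/3}<1.$$

*Then $\mathrm{fat}_W((1-\varepsilon)\gamma)\ge\mathrm{fat}_\rho(\gamma)$.*

*Proof.* We may assume $m\ge2$, so that $\gamma<s/\kappa_m$ by Theorem 1. Take $C=\max\{\sqrt{C_1},\,4+13/c_1\}$ and put

$$\ell=\ln(e/s),\qquad\delta=\varepsilon/C,\qquad j=m/\delta^2=\delta n/\ell,\qquad n'=n-1-j.$$

Then $\delta<1/4$, $j\ge C_1m$, $n\ge\delta^{-3}$ and $n'\ge n/2$.

Consider the values $D\in\{1,\frac12,\frac14,\dots\}$ for which some cone $V$ of radius $D$ has $\sigma(W\cap V)\ge D^j\sigma(W)/2$. The value 1 qualifies. By (7), every qualifying value has $D^{n'}\ge\sigma(W)>0$. Choose the smallest one, with cone $V$ and axis $a$, and let $A=W\cap V$.

*Case 1: $c_1D/(\delta\sqrt n)\ge s/\kappa_m$.* Take a maximal subset of $A$ with pairwise distances at least $D/2$. The cones of radius $D/2$ around its points cover $A$. By the minimality of $D$, each of them meets $A$ in volume less than $2^{-j}\sigma(A)$. So the subset has at least $2^j$ points, all within $2D$ of $a$. Lemma 4 shatters $m$ points at margin $c_1D/(\delta\sqrt n)>\gamma$.

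*Case 2: $c_1D/(\delta\sqrt n)<s/\kappa_m$.* Let $\tilde s=(2\sigma(\tilde A))^{1/(n-1)}\le1$. By (7), $\tilde A$ has at least the volume of a cone of radius $\tilde s$, and

$$(D\tilde s)^{n-1}\ge2\sigma(A)\ge D^j\sigma(W)\ge\sigma(W)^{(n-1)/n'}.$$

Using $\sigma(W)\ge s^{n-1}/(2n)$ and $\ln(2n)\le n^{2/3}\le\delta n$, we get

$$D\tilde s\ge s\exp\Big(-\frac{j\ell+\ln(2n)}{n'}\Big)\ge s(1-4\delta).$$

Put $\tilde\gamma=(1-\varepsilon)\gamma/D+4/\sqrt n$. Then

$$D\kappa_m\big(\tilde\gamma+9/\sqrt n\big)<s\,(1-C\delta+13\delta/c_1)\le D\tilde s.$$

By Theorem 2, $F_{\tilde A}$ shatters $m$ points $x_i$ at margin $\tilde\gamma$, with zero witnesses and $|a^Tx_i|\le4/\sqrt n$. For every $\omega\in A$,

$$|\tilde\omega^Tx_i-\omega^TPx_i/D|\le4/\sqrt n.$$

Multiplying the offsets by $D$, we conclude that $F_A$ shatters the points $Px_i$ at margin $(1-\varepsilon)\gamma$. □

Thus, uniformly in $\rho$, the cone is optimal up to a factor $1-o(1)$ in the margin whenever $\mathrm{fat}_\rho(\gamma)\ln(e/s)=o(n)$.

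## 5 Examples

The examples below illustrate the optimum and show where cones cease to attain it.

**Bits of prior knowledge.** Suppose that a prior supplies $B>0$ bits per feature, in the sense that its volume is $2^{-Bn}$. By (7), the cone of this volume has radius tending to $2^{-B}$. If $R^2/\gamma^2\to\infty$ and $R^2/\gamma^2=o(n)$, Theorems 1 and 2 show that the smallest possible fat-shattering dimension is

$$(1+o(1))\,4^{-B}R^2/\gamma^2.$$

Each bit per feature can therefore divide the dimension by four, and by no more.

**Sign constraints.** The other prior studied in [2] fixes the signs of weights. The set $W_+=\{\omega\in S:\omega_i>0\text{ for all }i\}$ supplies one bit per feature. Its points are less than $\sqrt2$ apart, so (3) gives

$$\mathrm{fat}_{W_+}(\gamma)\le m:=N\big(R/(\sqrt2\gamma)\big).$$

Equality holds when $2(m-1)\le n$. To see this, take the simplex $x_i\in\mathbb R^{m-1}$ and the normals $u$ from the proof of Theorem 1. Replace them by $(x_i,-x_i,0)/\sqrt2$ and $(u_+,u_-,0)$, where $u_\pm$ are the positive and negative parts of $u$. This preserves norms and divides each $u^Tx_i$ by $\sqrt2$. The resulting margin strictly exceeds $\gamma$, so the normals can be perturbed into $W_+$. In the regime above, sign constraints thus halve the dimension, while a cone of equal volume divides it by four.

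**Tubes.** A prior that leaves a few weights free and keeps the others small beats the cone at small margins.

**Theorem 4.** *Let $0<\rho<1$.*

*(a) Fix $\rho$ and $L\ge1$, and let $\gamma=LR/\sqrt n$. There is $c>0$ such that $\mathrm{fat}^*_\rho(\gamma)\le(1-c)\,\mathrm{fat}_\rho(\gamma)$ for all large $n$.*

*(b) If $\max\{60,\ 8n/\ln(1/s)\}\le s^2R^2/\gamma^2\le n$, then $\mathrm{fat}^*_\rho(\gamma)\le\frac12\mathrm{fat}_\rho(\gamma)$.*

*Proof.* Let $Q$ set the first $j$ coordinates to zero, and let $T=\{\omega\in S:\|Q\omega\|\le\alpha\}$. We first prove a bound similar to one of Sabato, Srebro and Tishby [11]:

$$\mathrm{fat}_T(\gamma)\le\alpha^2/\gamma^2+2j+2.\tag{8}$$

Suppose that $x_1,\dots,x_m$ are $\gamma$-shattered, with $m>j+1$. Let $\Pi$ be the orthogonal projection of $\mathbb R^m$ onto

$$\Big\{\lambda:\ \sum\lambda_i=0,\ \ \sum\lambda_i(I-Q)x_i=0\Big\}.$$

Its rank is at least $m-j-1$. For $\lambda$ in this subspace, comparing the labelings $\pm\,\mathrm{sign}(\lambda)$ gives $\gamma\|\lambda\|_1\le\alpha\|\sum\lambda_ix_i\|$. Take $\lambda=\Pi b$ with $b$ uniform on $\{-1,1\}^m$. Then

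$$\mathbb E\|\lambda\|_1\ge\mathbb E\,b^T\Pi b\ge m-j-1,\qquad\mathbb E\Big\|\sum\lambda_ix_i\Big\|^2\le m.$$

So $\gamma(m-j-1)\le\alpha\sqrt m$, and squaring gives (8).

In both parts, $\mathrm{fat}_\rho(\gamma)\ge s^2/\gamma^2$ by Theorem 1. By (7), the tube $T$ is admissible once $\sigma(T)\ge s^{n-1}$. To estimate its volume, recall that $\|Q\omega\|^2$ has the beta distribution with parameters $(n-j)/2$ and $j/2$.

For (a), take $j=\lfloor\nu n\rfloor$ and $\alpha^2=s^2-3L^2\nu$, with $\nu>0$ small and fixed. Integrating the beta density over $[\alpha^2-1/n,\alpha^2]$ and using Stirling's formula gives

$$\liminf_{n\to\infty}\frac2n\ln\sigma(T)\ge(1-\nu)\ln\frac{\alpha^2}{1-\nu}+\nu\ln\frac{1-\alpha^2}\nu=\ln s^2+\nu\ln\frac1\nu+O(\nu).$$

For small $\nu$ this exceeds $\ln s^2$, so $T$ is admissible for large $n$. By (8), $\mathrm{fat}_T(\gamma)\le(s^2/L^2-\nu)n+2$, while $\mathrm{fat}_\rho(\gamma)\ge s^2n/L^2$.

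For (b), put $Z=s^2/\gamma^2$, $\alpha=s/e$ and $j=\lceil n/\ln(1/s)\rceil+1$. Then $2\le j\le Z/8+2<n$. A beta variable decreases stochastically in its second parameter. Comparison with second parameter 1 gives

$$\sigma(T)\ge\alpha^{n-j}\ge s^{n-1}s^{-(j-1)}e^{-n}\ge s^{n-1}.$$

By (8), $\mathrm{fat}_T(\gamma)\le Z/e^2+Z/4+6\le Z/2$. □

Part (a), together with Theorem 1, shows that the shift $9R/\sqrt n$ in Theorem 2 cannot be replaced by $o(R/\sqrt n)$ for any fixed $\rho>0$. It also shows that the condition $\gamma\sqrt n\to\infty$ cannot be dropped from Corollary 1(b). Part (b) shows that the logarithm in Theorem 3 is needed.

## 6 Conclusions

We extended the comparison between nested cones in [2] to a comparison between a cone and every prior of at least its volume. For a fixed angle, the cone is asymptotically optimal when the margin is large compared with $R/\sqrt n$, and this threshold has the right order. We do not claim that the constant 9 or the exponent $1/3$ is best possible. Finding the optimal prior at margins of order $R/\sqrt n$ remains open.

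Related work includes constant-factor estimates of the shattering dimension of symmetric convex sets [12], volumetric versions of the Sauer–Shelah lemma [13], and Gardner's analysis of the volume of perceptrons consistent with random data [14]. For convex bodies, Urysohn's inequality and Milman's form of Dvoretzky's theorem (see [15]) give a classical route from large volume to large round projections. That route depends on convexity, which Theorems 2 and 3 do not assume.
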